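# Minimum-Information LQG Control: The Bit Rate of Memoryless Controllers

Claude

*Autonomous unpublished manuscript*

*Abstract*— A digital link between a sensor and an actuator is paid for in bits. Fox and Tishby design memoryless linear controllers that minimize the mutual information $\mathcal I$ between observation and control, and they expect $\mathcal I$ to approximate the bit rate. We determine by how much the bit rate can exceed $\mathcal I$ in the worst case. Our codes are time-invariant, variable-length and prefix-free. The encoder may randomize, but it shares no randomness with the decoder. For $\ell$ control inputs and $\mathcal I\ge1$, the worst-case excess is
$$\log\min\{\ell,\mathcal I^2\}+\tfrac12\log\min\{\ell,\mathcal I\}$$
nats, up to doubly logarithmic terms and an absolute constant. With this excess, any linear controller whose state covariance converges can be made digital at no increase in cost. Some stable, fully observed plants require this excess even if the encoder has unlimited memory. In particular, the leading terms $\frac52\log\mathcal I$, valid in every dimension, and $\frac32\log\ell$, valid at every rate, are both optimal.

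## I. INTRODUCTION

Inexpensive actuators are often little more than lookup tables. They receive a short message, apply the control stored under it, and retain nothing. They run no filter, keep no clock and share no random numbers with the sensor. A designer who uses such a device needs to know how long its messages must be.

Fox and Tishby [1] study memoryless controllers for linear-quadratic-Gaussian (LQG) tasks. They minimize the mutual information between observation and control over linear control laws, and they implement the solution on a matched Gaussian channel. For a binary channel, they note that causality rules out block coding, so that the information rate is generally unattainable. They nevertheless expect it to approximate the bit rate well [1, Section III-B]. This paper determines how far their result carries over to the binary channel.

The existing coding theorems for LQG control concern richer information patterns, and they measure overhead against directed information.

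- With a shared dither, the overhead is at most linear in the dimension [3], [4], and the code can be time-invariant [5].
- Without dither, lattice codes with memory achieve an overhead logarithmic in the dimension, in the high-rate limit [6].
- With codes that depend on the entire message history, Atay, Chandrasekaran and Kostina [7] recently obtained the dimension-free overhead $\log(1+\mathcal I)+O(1)$. Their tool is the strong functional representation lemma [8].

A lookup table cannot decode any of these schemes. In the static setting, an overhead of half the logarithm of the dimension is familiar from lossy source coding [9] and from quantization with shared randomness [10].

We contribute three results. First, we turn a linear memoryless controller into a digital memoryless controller of no greater cost. The plant may be unstable and partially observed. The overhead depends only on the size and the trace of the matrix that [1] calls the active mode coefficient matrix.

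Second, we construct stable, fully observed plants on which this overhead is necessary, up to doubly logarithmic terms. This lower bound restricts only the actuator. The encoder may be nonlinear, time-varying and even noncausal.

Third, we deduce that the worst-case overhead has three regimes. A dimension-free bound of the form in [7] survives the loss of memory, but its optimal coefficient is $5/2$. The examples that force this coefficient have nearly $\mathcal I^2$ modes, each with a low signal-to-noise ratio (SNR).

Several ingredients have precedents. Unbiased quantization onto the vertices of a triangulation is the dual quantization of Pagès and Wilbertz [11]. Gaining a factor of the dimension from a triangulation goes back to Coxeter, Few and Rogers [12]. Our codebooks combine Poisson sampling [8], Rogers' repair of a random covering [13], and the use of hypercontractivity for random convex hulls [14]. They remove shared randomness in the spirit of Newman's theorem [15]. We also adapt gain-shape coding [16] and unbiased sparsification [17].

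Section II specifies the task, and Section III the controllers and their rates. Section IV states the bounds and examines their regimes. The proofs are in the Supplementary Material (SM).

## II. CONTROL TASK

We use the task of [1], started from rest.

*Definition 1:* An LQG task consists of a plant
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t,\qquad x_1=0,$$
with $u_t\in\mathbb R^\ell$ and mutually independent noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$, $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$, together with the cost
$$\mathcal J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\tfrac12\,\mathbb E_\pi[x_t^\intercal Qx_t+u_t^\intercal Ru_t]$$
of a controller $\pi$. The matrices $\Sigma_\xi,\Sigma_\epsilon,Q,R$ are positive semidefinite.

We write $|x|_G^2=x^\intercal Gx$ and $\langle G,X\rangle=\operatorname{tr}(GX)$. The $L^2$ norm of a random vector is $\|\cdot\|$. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

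## III. DIGITAL MEMORYLESS CONTROLLERS

### A. Control model

*Definition 2:* A memoryless linear-Gaussian time-invariant (LTI) controller is $u_t=Hy_t+\eta_t$, with fresh noise $\eta_t\sim\mathcal N(0,\Sigma_\eta)$. It is *admissible* if the state covariance converges and the information rate
$$\mathcal I_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb I[y_t;u_t]$$
is finite.

*Definition 3:* A *digital memoryless controller* consists of a prefix-free set of binary strings, an encoder $\pi(z_t|y_t)$ with values in that set, and a decoder $\pi(u_t|z_t)$. All three are time-invariant, and each kernel uses its own fresh randomness. The bit rate, in nats, is
$$\mathcal R_\pi=\limsup_{T\to\infty}\frac{\log2}{T}\sum_{t=1}^T\mathbb E_\pi[\operatorname{length}(z_t)].$$
A controller has a *memoryless actuator* if only the set of strings and the decoder are so restricted. Its message $z_t$ may depend arbitrarily on the time, the history, private randomness, and even future plant noise.

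### B. Information considerations

An admissible LTI controller can be written in the matched-channel form of [1, Appendix I]. Factor $\Sigma_\eta=L_0L_0^\intercal$ with $L_0$ of full column rank $d$. Finite information forces $Hy_t$ into the range of $L_0$ almost surely, so $u_t=L_0(F_0y_t+\omega_t)$ with $\omega_t\sim\mathcal N(0,I_d)$. Diagonalizing the limiting covariance of $F_0y_t$ and rescaling the coordinates gives
$$w_t=Fy_t,\qquad \hat w_t=w_t+e_t,\qquad u_t=L\hat w_t,\tag{1}$$
where $e_t\sim\mathcal N(0,I-D)$. Here $D$ is the limiting covariance of $w_t$. It is diagonal, with $0\preceq D\prec I$, and
$$\mathcal I_\pi=\mathcal I(D):=-\tfrac12\log\det(I-D).$$

For the controller of [1, Theorem 1], $D$ is the active mode coefficient matrix restricted to the active modes. We call $d$ the *order* and
$$v(D)=\max\{1,\operatorname{tr}D\}$$
the *activity*. Note that
$$d\le\ell,\qquad \operatorname{tr}D\le\min\{d,2\mathcal I_\pi\}.\tag{2}$$

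*Problem 1:* Given an LQG task and a cost level $c$, let $\mathcal I^*(c)$ be the infimum of $\mathcal I_\pi$ over admissible LTI controllers with $\mathcal J_\pi\le c$. Let $\mathcal R^*(c)$ be the infimum of $\mathcal R_\pi$ over digital memoryless controllers with $\mathcal J_\pi\le c$. How large can $\mathcal R^*(c)-\mathcal I^*(c)$ be?

The quantity $\mathcal I^*(c)$ is the value of the optimization problem in [1].

## IV. MAIN RESULT

Both bounds are expressed through
$$\Delta(d,v)=\log\min\{d,v^2\}+\tfrac12\log v,\qquad 1\le v\le d.$$

### A. Achievable rate

We keep $F$ and $L$ in (1) and replace the Gaussian channel between them.

*Definition 4:* A *link* on $\mathcal W\subseteq\mathbb R^m$ has countably many symbols $z$. Each has a point $h_z\in\mathbb R^m$ and a length $\lambda_z$, with $\sum_ze^{-\lambda_z}\le1$. A Borel kernel selects $z$ given the input $w\in\mathcal W$, and the output is $\hat w=h_z$. The link is *unbiased* if $\mathbb E\hat w=w$ for every input.

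By Kraft's inequality, the symbols of a link have a prefix-free code with $\lceil\lambda_z/\log2\rceil$ bits for symbol $z$.

In closed loop, the input of the link is no longer Gaussian, and its law depends on the codebook. We therefore need guarantees that hold for each input separately. In Lemmas 1–3, $D$ is diagonal with $0\preceq D\prec I$, $v=v(D)$, and $\mathcal G$ is any set of at most three positive semidefinite matrices. Expectations are taken for a fixed input $w$.

*Lemma 1:* Let $D$ be $m\times m$. Let $\mathcal W\subset\mathbb R^m$ be a Borel set on which $|w|^2$ is at most $4v$ and varies by at most $4\sqrt v$. There is an unbiased link on $\mathcal W$ with
$$\mathbb E|\hat w-w|_G^2\le\langle G,I-D\rangle\qquad(G\in\mathcal G),$$
$$\mathbb E\lambda_z\le\mathcal I(D)+\tfrac12(|w|^2-\operatorname{tr}D)+\log(m\sqrt v)+\log\log3m+O(1).$$

*Proof:* See SM, Appendix I. $\square$

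The next lemma removes the restriction on $|w|$ at a constant price.

*Lemma 2:* Let $D$ be $m\times m$, and put
$$a(w)=1+\frac{|w|^2-\operatorname{tr}D}{2v},\qquad \beta=\frac{2v-\operatorname{tr}D}{4v}.$$
There is an unbiased link on $\mathbb R^m$ with
$$\mathbb E|\hat w-w|_G^2\le a(w)\langle G,I-D\rangle\qquad(G\in\mathcal G),$$
$$\mathbb E\lambda_z\le\mathcal I(D)+\beta(|w|^2-\operatorname{tr}D)+\log(m\sqrt v)+\log\log3m+O(1).$$

*Proof:* See SM, Appendix II. $\square$

Transmitting the weak modes only occasionally replaces the dimension by $\min\{d,v^2\}$.

*Lemma 3:* Let $D$ be $d\times d$. There are matrices $M\succeq0$ and $\Sigma_0\succ0$, and a linear map $\mathcal T$ that preserves positive semidefiniteness, with the following properties. They depend only on $D$ and satisfy
$$\Sigma_0+\mathcal T(D)=I-D.\tag{3}$$
For every $\mathcal G$, there is an unbiased link on $\mathbb R^d$ with
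$$\mathbb E|\hat w-w|_G^2\le\langle G,\Sigma_0+\mathcal T(ww^\intercal)\rangle\qquad(G\in\mathcal G),\tag{4}$$
$$\mathbb E\lambda_z\le\mathcal I(D)+\langle M,ww^\intercal-D\rangle+\Delta(d,v)+\log\log3v+O(1).\tag{5}$$

*Proof:* See SM, Appendix III. $\square$

The right-hand sides of (4) and (5) are affine in $ww^\intercal$. The loop can therefore be analyzed through second moments alone.

*Theorem 1:* Consider any LQG task and any admissible LTI controller $\pi$ of order $d\ge1$ and activity $v$. There is a digital memoryless controller $\pi'$, with a deterministic decoder, such that $\mathcal J_{\pi'}\le\mathcal J_\pi$ and
$$\mathcal R_{\pi'}\le\mathcal I_\pi+\Delta(d,v)+\log\log3v+O(1).$$

*Proof:* See SM, Appendix IV. $\square$

A controller of order $0$ applies $u_t=0$ and needs no communication.

### B. Necessary rate

We start with a static bound that remains valid at low SNR.

*Lemma 4:* There is an absolute constant $K_0$ for which the following holds. Let $m\ge2$, $0<g\le\frac12$ and $g^2m\ge K_0\log m$. Let $r\sim\mathcal N(0,sI_m)$ with $s=g/(1-g)$. Every link with $\mathbb E[h_z|r]=r$ almost surely satisfies
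$$\mathbb E\lambda_z+\frac g2\left(\mathbb E|h_z-r|^2-m\right)\ge\frac m2\log(1+s)+\log\frac{m\sqrt{gm}}{\log m}-12.$$

*Proof:* See SM, Appendix V. $\square$

A controller is under no obligation to be unbiased. However, a plant can force it to be nearly unbiased on average over time. Take $x_t=(r_t,q_t,f_t)\in\mathbb R^{3m}$, $y_t=x_t$ and
$$\begin{aligned}r_{t+1}&=\rho_0r_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,(1-\rho_0^2)sI_m),\\ q_{t+1}&=u_t-r_t,\\ f_{t+1}&=\rho f_t+(1-\rho)(u_t-r_t),\end{aligned}\tag{6}$$
with cost rate $\frac12(|q_t|^2+\kappa|f_t|^2)$ and $\rho,\rho_0\in(0,1)$. The control must track a slow reference $r_t$, and low-frequency errors are expensive.

*Theorem 2:* For every integer $d$ and real $v$ with $1\le v\le d$, there are an LQG task and a cost level $c$ with the following properties. The plant is stable and fully observed, it has at most $d$ control inputs, and $\mathcal I^*(c)\le v/4$. Every controller $\pi$ with a memoryless actuator and $\mathcal J_\pi\le c$ has
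$$\mathcal R_\pi\ge\mathcal I^*(c)+\Delta(d,v)-2\log\log3v-O(1).$$

*Proof:* See SM, Appendix VI. $\square$

By (2), the nearly optimal LTI controllers for this task have order at most $d$ and activity at most $v$. Theorem 1 is thus tight in the worst case, up to the doubly logarithmic terms.

### C. Phenomenology

*Corollary 1:* For $\bar{\mathcal I}\ge1$, let $\operatorname{Gap}(\ell,\bar{\mathcal I})$ be the supremum of $\mathcal R^*(c)-\mathcal I^*(c)$ over all tasks with at most $\ell$ control inputs and all $c$ with $\mathcal I^*(c)\le\bar{\mathcal I}$. With $v=\min\{\ell,\bar{\mathcal I}\}$,
$$-2\log\log3v-O(1)\le\operatorname{Gap}(\ell,\bar{\mathcal I})-\Delta(\ell,v)\le\log\log3v+O(1).$$

*Proof:* The lower bound is Theorem 2 with $d=\ell$. For the upper bound, take an admissible LTI controller with $\mathcal J_\pi\le c$ and $\mathcal I_\pi\le\mathcal I^*(c)+1\le2\bar{\mathcal I}$. By (2), its order is at most $\ell$ and its activity is at most $4v$. Apply Theorem 1. $\square$

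The leading term has three regimes.

| Information rate | Worst-case overhead |
|---|---|
| $\bar{\mathcal I}\le\sqrt\ell$ | $\frac52\log\bar{\mathcal I}$ |
| $\sqrt\ell\le\bar{\mathcal I}\le\ell$ | $\log\ell+\frac12\log\bar{\mathcal I}$ |
| $\ell\le\bar{\mathcal I}$ | $\frac32\log\ell$ |

The proofs explain each term. The information density of the Gaussian channel fluctuates on the scale $\sqrt v$, which costs $\frac12\log v$. An input in $m$ dimensions is represented as an average of about $m$ table entries. Selecting one of these entries costs a further $\log m$, because the actuator cannot anticipate the selection.

The threshold $d\approx v^2$ comes from a random form of order reduction. Sending mode $i$ with probability $p_i$, at a correspondingly higher SNR, costs about $D_{ii}^2/p_i$ extra nats. Beyond the strongest $4v^2$ modes, these costs have a bounded sum even when $p_i$ decays like $v^2/i$. The weak modes can therefore be sent rarely, and they add only a constant to the overhead.

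## V. DISCUSSION

In this paper we bound the excess of the memoryless bit rate over the minimum information rate. The upper bound supports the expectation in [1]: the relative excess vanishes as $\mathcal I^*$ grows, uniformly over plants. The lower bound shows that the excess has no constant bound, and no bound of the form $K\log(1+\mathcal I^*)+O(1)$ with $K<5/2$. Through the reduction in [2], Theorem 1 also applies to retentive controllers whose memory passes through the same link.

The lower bound covers the fixed-length channel of [1], since a fixed-length code is prefix-free. The upper bound needs variable lengths, because a finite table cannot stabilize an unstable mode driven by Gaussian noise [18].

Several questions remain open. We have not determined the doubly logarithmic term, which in Theorem 1 has the same origin as the logarithm in Rogers' covering bound [13]. Our codebooks are not explicit, and their constants are not optimized. Finally, the bounds match in the worst case, while an individual task may have a much smaller overhead.

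# Supplementary Material

## APPENDIX I: PROOF OF LEMMA 1

In this appendix we use two standard facts.

**Hypercontractivity [19].** A polynomial $\varphi$ of degree at most two in Gaussian variables satisfies $\mathbb E\varphi^4\le81\|\varphi\|^4$.

Hölder's inequality then gives $\mathbb E|\varphi|\ge\|\varphi\|/9$. If $\mathbb E\varphi=0$, the negative part of $\varphi$ has mean at least $\|\varphi\|/18$. By the Paley–Zygmund inequality,
$$\Pr(\varphi\le-\alpha\|\varphi\|)\ge2\alpha,\qquad\alpha=10^{-4}.\tag{I.1}$$

**The $\varepsilon$-net theorem for halfspaces [20].** For any probability measure on $\mathbb R^k$, a sample of $O(\alpha^{-1}(k\log\alpha^{-1}+\log p^{-1}))$ independent points meets every closed halfspace of measure at least $\alpha$, except with probability $p$.

*Step 1: a net of inputs.* Put $\delta=\alpha/(2\sqrt v)$. Choose a maximal $\delta$-separated subset of $\mathcal W$ in the norm $|\cdot|_{(I-D)^{-1}}$, which dominates the Euclidean norm. The balls of radius $\delta/2$ in this norm around the net points are disjoint, and they lie in the Euclidean ball of radius $3\sqrt v$. Comparing volumes, the net has at most
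$$e^{\mathcal I(D)}(12v/\alpha)^m\tag{I.2}$$
points. Recall that $v\le m$.

*Step 2: good sets.* Fix a net point $w_0$. Write $h=w_0+(I-D)^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$. Let $\iota(h)$ be the logarithm of the ratio of the density of $h$ to the standard Gaussian density $\gamma$. Set
$$\bar\iota(w)=\mathcal I(D)+\tfrac12(|w|^2-\operatorname{tr}D),\qquad b=(I-D)^{1/2}w_0.$$
Then $|b|\le2\sqrt v$, and
$$\varphi_0:=\iota-\bar\iota(w_0)=b^\intercal\zeta-\tfrac12(\zeta^\intercal D\zeta-\operatorname{tr}D)$$
has mean zero and variance at most $5v$. Call $h$ *typical* if $|\varphi_0|\le\sqrt{5v/\alpha}$. This fails with probability at most $\alpha$.

For $G\in\mathcal G$, let $\varphi_G=|h-w_0|_G^2-\langle G,I-D\rangle$. Let $\mathcal P$ be the span of $\varphi_0$, the $\varphi_G$ and the coordinates of $\zeta$. Its elements have mean zero and degree at most two. Call a finite set of typical points *good for $w_0$* if, for every $\varphi\in\mathcal P$, it contains a point at which $\varphi\le-\alpha\|\varphi\|$.

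Each of these conditions is a halfspace in at most $m+4$ features. By (I.1), it has probability at least $\alpha$ given typicality. Take $N=\lceil K_1m\log3m\rceil$, with $K_1$ a large absolute constant. By the $\varepsilon$-net theorem, $\lceil N/2\rceil$ independent typical points form a good set except with probability $e^{-\Omega(N)}$. In particular, a good set of at most $N$ points exists.

*Step 3: one codebook for the whole net.* The function $\bar\iota$ varies by at most $2\sqrt v$ on $\mathcal W$. Hence there is an interval $\Theta$ that contains $[\iota(h),\iota(h)+\log2]$ for every net point and each of its typical $h$, with
$$|\Theta|=O(\sqrt v),\qquad\min\Theta\ge\mathcal I(D)-O(m).$$
Draw a Poisson process of pairs $(h,\theta)\in\mathbb R^m\times\Theta$ with intensity $Ne^\theta\gamma(h)\,dh\,d\theta$. It has finitely many points.

Attach to $w_0$ those pairs for which $h$ is typical and $\iota(h)\le\theta\le\iota(h)+\log2$. Their first coordinates form a Poisson process with intensity $Ne^{\iota(h)}\gamma(h)$ on the typical set. This is $N$ times the density used in Step 2. Except with probability $e^{-\Omega(N)}$, there are at least $N/2$ such points and they form a good set.

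If they do not form a good set, add a good set of at most $N$ points, with marks $\theta=\iota(h)$, and attach it to $w_0$ instead. Let $Z$ be the sum of $e^{-\theta}$ over all pairs after these repairs. By (I.2),
$$\mathbb EZ\le N|\Theta|+(12v/\alpha)^m\,e^{-\Omega(N)}\,N\,e^{O(m)}=O(N\sqrt v)$$
when $K_1$ is large enough. Fix a realization with $Z\le\mathbb EZ$. Its pairs are the symbols of the link, with points $h$ and lengths $\lambda=\theta+\log Z$.

*Step 4: the encoder.* Given $w\in\mathcal W$, take the first net point $w_0$ for which $\zeta_w=(I-D)^{-1/2}(w-w_0)$ has $|\zeta_w|\le\delta$. We claim that some distribution on the symbols attached to $w_0$ satisfies
$$\mathbb E\zeta=\zeta_w,\qquad\mathbb E\varphi_G\le0\quad(G\in\mathcal G),\qquad\mathbb E\varphi_0\le1.\tag{I.3}$$
Otherwise, Farkas' lemma gives $\psi\in\mathbb R^m$ and $\mu_G,\mu_0\ge0$ such that
$$\varphi:=\psi^\intercal\zeta+\sum_G\mu_G\varphi_G+\mu_0\varphi_0>\psi^\intercal\zeta_w+\mu_0$$
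at every attached point. The linear part of $\varphi$ is $(\psi+\mu_0b)^\intercal\zeta$. It is orthogonal to the even part, so $\|\varphi\|\ge|\psi+\mu_0b|$. Since $|b^\intercal\zeta_w|\le\alpha$,
$$\psi^\intercal\zeta_w+\mu_0=(\psi+\mu_0b)^\intercal\zeta_w+\mu_0(1-b^\intercal\zeta_w)\ge-\alpha\|\varphi\|.$$
This contradicts goodness and proves the claim.

Use the solution of (I.3) of least Euclidean norm, which is a Borel function of $w$. The link is unbiased, and
$$\mathbb E|\hat w-w|_G^2=\mathbb E|\hat w-w_0|_G^2-|w-w_0|_G^2\le\langle G,I-D\rangle.$$
Finally, $|\bar\iota(w_0)-\bar\iota(w)|\le2\sqrt v\,\delta\le1$. Therefore
$$\mathbb E\lambda_z\le\bar\iota(w)+2+\log2+\log Z,$$
which is the stated bound. $\square$

## APPENDIX II: PROOF OF LEMMA 2

In this appendix we scale the noise with the input. Part of the rate that this saves pays for describing the scale.

Write $a=a(w)$, and note that $a\ge\frac12$ and $|w|^2\le2va$. Let $\nu=2\lceil\sqrt v\rceil$ and $a_k=1+k/\nu$ for integers $k\ge-\nu/2$. Round $a$ at random to an adjacent level $a_k$, so that $\mathbb Ea_k=a$.

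On the set
$$\mathcal W_k=\{w/\sqrt{a_k}:|a(w)-a_k|\le1/\nu\},$$
the squared norm is at most $4v$, and it varies by at most $4v/(\nu a_k)\le4\sqrt v$. Send $k$, apply the link of Lemma 1 for $\mathcal W_k$ to $w/\sqrt{a_k}$, and multiply its output by $\sqrt{a_k}$. The resulting link is unbiased and satisfies the stated error bound.

Give $k$ the length $1+2\log(1+|k|)$. This is allowed because $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<e$.

The rounding costs at most a constant. Indeed,
$$\mathbb E\frac a{a_k}=1+\mathbb E\frac{(a_k-a)^2}{aa_k}\le1+\frac1v,$$
so $\mathbb E[|w|^2/a_k]\le|w|^2/a+2$.

Put $\chi=\sqrt v\,|a-1|$, so that $a\le1+\chi$. Then
$$\begin{aligned}\frac12\left(\frac{|w|^2}a-\operatorname{tr}D\right)&=\frac{2v-\operatorname{tr}D}2\left(a-1-\frac{(a-1)^2}a\right)\\&\le\beta(|w|^2-\operatorname{tr}D)-\frac{\chi^2}{2(1+\chi)}.\end{aligned}$$
Since $|k|\le4\chi+1$, the length of $k$ is at most $1+2\log(2+4\chi)$. This exceeds $\chi^2/(2(1+\chi))$ by at most an absolute constant. Substituting into Lemma 1 proves the length bound. $\square$

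## APPENDIX III: PROOF OF LEMMA 3

In this appendix we randomize the number of transmitted modes.

Order the diagonal entries so that $D_1\ge\dots\ge D_d$. Then $D_i\le v/i$. Put $n_0=\lceil4v^2\rceil$ and $m_j=\min\{d,2^jn_0\}$. The encoder draws $J$ with $\Pr(J=j)=2^{-j-1}$ for $j\ge0$.

Let $p_i=\Pr(m_J\ge i)$. For $i\le n_0$ we have $p_i=1$. For $i>n_0$ we have $p_i\ge n_0/(2i)$, and hence
$$D_i/p_i\le1/(2v)\le\tfrac12.\tag{III.1}$$

Let $U_j$ consist of the first $m_j$ columns of $\operatorname{diag}\{p_i^{-1/2}\}$. Set
$$S_j=U_jU_j^\intercal,\qquad D^{(j)}=U_j^\intercal DU_j\prec I.$$
Let $a^{(j)}$ and $\beta_j$ be the quantities of Lemma 2 for $D^{(j)}$.

The encoder sends $J$ with length $(J+1)\log2$. It then applies to $U_J^\intercal w$ the link of Lemma 2 for $D^{(J)}$ and the matrices $U_J^\intercal GU_J$, $G\in\mathcal G$. The decoder multiplies the output by $U_J$. Since $\mathbb ES_J=I$, this link is unbiased.

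*Error.* Conditioning on $J$ gives (4), with
$$\Sigma_0+\mathcal T(ww^\intercal)=\mathbb E\left[(S_J-I)ww^\intercal(S_J-I)+a^{(J)}(U_J^\intercal w)\,U_J(I-D^{(J)})U_J^\intercal\right].$$
The part that is linear in $ww^\intercal$ preserves positive semidefiniteness. Since $a^{(j)}(0)\ge\frac12$, the constant part satisfies $\Sigma_0\succeq\frac12\operatorname{diag}\{1-D_i/p_i\}\succ0$.

Replacing $ww^\intercal$ by $D$ replaces each $a^{(j)}$ by $1$ and gives
$$\operatorname{diag}\{(1/p_i-1)D_i\}+\operatorname{diag}\{1-D_i/p_i\}=I-D.$$
This is (3).

*Length.* Take $M=\mathbb E[\beta_JS_J]\succeq0$. On $[0,\frac12]$ we have $x\le-\log(1-x)\le x+x^2$. By (III.1),
$$\mathbb E\,\mathcal I(D^{(J)})=-\sum_i\frac{p_i}2\log\left(1-\frac{D_i}{p_i}\right)\le\mathcal I(D)+\sum_{i>n_0}\frac{D_i^2}{2p_i}\le\mathcal I(D)+\frac14.$$

Also $m_j\le5\cdot2^j\min\{d,v^2\}$. Since $p_i\ge2^{-j}$ for $i\le m_j$, we have $v(D^{(j)})\le2^jv$. Given $J=j$, the overhead in Lemma 2 and the length of $j$ therefore total at most
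$$\Delta(d,v)+\log\log3v+O(j+1).$$
Averaging, with $\mathbb EJ=1$, proves (5). $\square$

## APPENDIX IV: PROOF OF THEOREM 1

In this appendix we insert the link of Lemma 3 into (1), with $\mathcal G=\{G_1,G_2,I\}$. The matrices $G_1$ and $G_2$ are chosen below.

*Second moments.* Let $e_t=\hat w_t-w_t$. By (4) with $G=I$ and induction on $t$, all signals are square-integrable. The link is unbiased and its randomness is fresh. Hence $e_t$ has mean zero given the earlier errors and the entire sequence of plant noises. The errors are therefore uncorrelated with one another and with those noises.

Each of $x_t,u_t,w_t$ is the sum of a linear response to the plant noises and a causal linear time-invariant response to the errors. These linear maps are the same as for $\pi$. Since $x_1=0$, the covariance of the first response increases to its limit.

Let $\bar E$ and $\bar W$ be the averages of $\mathbb E[e_te_t^\intercal]$ and $\mathbb E[w_tw_t^\intercal]$ over $t\le T$. Let $\bar{\mathcal J}$ be the average expected cost over the same steps. Extending all impulse-response sums to infinity gives
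$$\bar W\preceq W_0+\Psi(\bar E),\qquad\bar{\mathcal J}\le\mathcal J_0+\langle\Gamma_1,\bar E\rangle.\tag{IV.1}$$
Here $W_0\succeq0$ and $\mathcal J_0$ are the limiting contributions of the plant noises. The map $\Psi(X)=\sum_kF_kXF_k^\intercal$ is built from the impulse response $(F_k)$ from $e$ to $w$. The matrix $\Gamma_1\succeq0$ gives the total cost of an impulse in $e$.

These sums converge, because they do for the Gaussian errors of the admissible controller $\pi$, whose covariance $I-D$ is positive definite. For that controller,
$$D=W_0+\Psi(I-D),\qquad\mathcal J_\pi=\mathcal J_0+\langle\Gamma_1,I-D\rangle.\tag{IV.2}$$

*Choice of weights.* Put $\Gamma_2=\Psi^*(M)$, where the star denotes the adjoint. Put also $\mathcal L=\mathcal T\circ\Psi$ and $X_0=\Sigma_0+\mathcal T(W_0)\succ0$. By (3) and (IV.2),
$$I-D=X_0+\mathcal L(I-D).\tag{IV.3}$$
Thus $\mathcal L(I-D)\preceq(1-\delta)(I-D)$ for some $\delta\in(0,1)$. Since $\mathcal L$ preserves the semidefinite order, the series
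$$G_j=\sum_{k\ge0}(\mathcal L^*)^k\Gamma_j,\qquad j=1,2,$$
converge. They satisfy $G_j\succeq0$ and $G_j-\mathcal L^*G_j=\Gamma_j$. They depend only on the task and on $\pi$, so Lemma 3 can be applied with them.

*Closing the loop.* Averaging (4) and using (IV.1) gives $\langle G_j,\bar E\rangle\le\langle G_j,X_0+\mathcal L\bar E\rangle$. By (IV.3),
$$\langle\Gamma_j,\bar E\rangle\le\langle G_j,X_0\rangle=\langle\Gamma_j,I-D\rangle.$$
For $j=1$, (IV.1) and (IV.2) now yield $\bar{\mathcal J}\le\mathcal J_\pi$. For $j=2$, they yield $\langle M,\bar W-D\rangle\le0$.

Averaging (5) therefore bounds the mean length by $\mathcal I_\pi+\Delta(d,v)+\log\log3v+O(1)$, for every $T$. Rounding the lengths to whole bits adds at most $\log2$. $\square$

## APPENDIX V: PROOF OF LEMMA 4

In this appendix we show that the best unbiased encoder must spread its choice over nearly $m$ symbols.

Assume that the left-hand side of the lemma is finite. Taking $K_0$ large also makes $m$ large. Put
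$$\mathcal I=\frac m2\log(1+s),\qquad\theta_*=\log\frac{m\sqrt{gm}}{\log m},$$
so that $0\le\theta_*\le\frac32\log m$. Note that $g\le s\le1$, $g(1+s)=s$ and $1/g-1/s=1$.

Let $\gamma$ be the density of $r$, and let $\gamma_i$ be the density of $\mathcal N(gh_i,gI)$. Define
$$\Lambda(i,r)=\lambda_i+\log\frac{\gamma(r)}{\gamma_i(r)}=\lambda_i-\mathcal I+\tfrac12|r|^2-r^\intercal h_i+\tfrac g2|h_i|^2.\tag{V.1}$$
Unbiasedness gives $\mathbb E[r^\intercal h_z]=sm$ and $\mathbb E|h_z|^2=sm+\mathbb E|h_z-r|^2$. Therefore
$$\mathbb E\Lambda(z,r)=\mathbb E\lambda_z-\mathcal I+\tfrac g2\left(\mathbb E|h_z-r|^2-m\right),$$
and we must prove $\mathbb E\Lambda\ge\theta_*-12$.

*Step 1: reduction to a triangulation.* Enumerate the symbols. Let $\Phi_n(r)$ be the minimum of $\sum_{i\le n}p_i\Lambda(i,r)$ over probability vectors with $\sum_{i\le n}p_ih_i=r$. Let it be $+\infty$ if there is no such vector.

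The mean of an integrable random vector in finite dimension lies in the convex hull of its values. Applying this to $(h_z,\Lambda)$ given $r$ shows that $\mathbb E[\Lambda|r]\ge\inf_n\Phi_n(r)$. By monotone convergence, it suffices to prove
$$\mathbb E(\theta_*-\Phi_n(r))_+\le12\quad\text{for every }n.\tag{V.2}$$

Fix $n$. If the convex hull of $h_1,\dots,h_n$ has measure zero, (V.2) is trivial. Otherwise, by (V.1), computing $\Phi_n$ amounts to evaluating the lower convex envelope of the points $(h_i,\lambda_i+\frac g2|h_i|^2)$. This envelope is affine on the cells of a polyhedral subdivision of the hull. The subdivision can be refined to a triangulation without new vertices [21, Chapter 2]. The barycentric coordinates $p_i(r)$ in this triangulation attain $\Phi_n(r)$. Set $p_i(r)=0$ outside the hull.

Define two measures on pairs $(i,r)$, each of total mass at most one:
$$P(i,dr)=p_i(r)\gamma(r)\,dr,\qquad P'(i,dr)=e^{-\lambda_i}\gamma_i(r)\,dr.$$
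They satisfy
$$dP=p_i(r)\,e^\Lambda\,dP'.\tag{V.3}$$
By Jensen's inequality, the left-hand side of (V.2) is at most $\int_{-\infty}^{\theta_*}P(\Lambda\le\theta)\,d\theta$. By (V.3), $P(\Lambda\le\theta)\le e^\theta$, so negative $\theta$ contribute at most $1$. From now on, let $0\le\theta\le\theta_*$.

*Step 2: regular pairs.* Write $\zeta=(r-gh_i)/\sqrt g$, which is standard Gaussian under $P'$ given $i$. Call $(i,r)$ *regular* if
$$\big||r|^2-sm\big|\le\frac{g^2m}{20},\qquad\big||\zeta|^2-m\big|\le\frac{gm}{20},\qquad|\zeta^\intercal h_i|\le\frac{\sqrt{gm}}{20}|h_i|.$$

We use the Gaussian tail bound and the bound $\Pr(|\chi^2_m-m|>\delta m)\le2e^{-m\delta^2/8}$ for $0<\delta<1$. For large $K_0$, the first condition fails on a set of $P$-measure at most $m^{-3}$. One of the other two fails on a set of $P'$-measure at most $m^{-3}$. By (V.3),
$$P(\Lambda\le\theta,\text{ not regular})\le(1+e^\theta)m^{-3}\le2/m.\tag{V.4}$$

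For a regular pair, put $\chi=|h_i|/\sqrt m$. Expanding $|r|^2=|gh_i+\sqrt g\,\zeta|^2$ and dividing by $g^2m$ gives
$$|\chi^2-(1+s)|\le(1+\chi)/10.$$
Hence $\chi\le\frac32$ and $|\chi^2-(1+s)|\le\frac14$. Using $r^\intercal h_i=g|h_i|^2+\sqrt g\,\zeta^\intercal h_i\ge sm-gm/3$, we obtain
$$|h_i|^2\ge\tfrac34m,\qquad r^\intercal(r-h_i)\le\tfrac12sm,\qquad|r-h_i|^2\le7m.\tag{V.5}$$

*Step 3: large weights are rare.* Put $\varepsilon=4(\log m)/m$. For large $K_0$ we have $\varepsilon\le s/16$.

Consider a full-dimensional simplex with vertex $h_i$, and a point $r$ in it such that $(i,r)$ is regular and $p_i(r)\ge2\varepsilon$. Move $r$ away from that vertex, to
$$r'=r+\varepsilon(r-h_i).$$
The other barycentric coordinates are multiplied by $1+\varepsilon$. The $i$th becomes $(1+\varepsilon)p_i(r)-\varepsilon\ge p_i(r)/2$. Thus $r'$ lies in the same simplex.

The map $r\mapsto r'$ is injective and has Jacobian $(1+\varepsilon)^m$. By (V.5),
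$$\begin{aligned}\log\frac{(1+\varepsilon)^m\gamma(r')}{\gamma(r)}&=m\log(1+\varepsilon)-\frac{\varepsilon\,r^\intercal(r-h_i)}s-\frac{\varepsilon^2|r-h_i|^2}{2s}\\&\ge\varepsilon m\left(\frac12-\frac{4\varepsilon}s\right)\ge\log m.\end{aligned}$$
The map therefore multiplies the $P$-measure of these pairs by at least $m/2$. Summing over all simplices and their vertices,
$$P(\text{regular},\ p_i(r)\ge2\varepsilon)\le2/m.\tag{V.6}$$

*Step 4: small weights.* Fix $i$ with $|h_i|^2\ge\frac34m$, and fix the component of $\zeta$ orthogonal to $h_i$. Let $\zeta_1=\zeta^\intercal h_i/|h_i|$. On the interval $|\zeta_1|\le\sqrt{gm}/20$,
$$\frac{\partial\Lambda}{\partial\zeta_1}=g\zeta_1-(1-g)\sqrt g\,|h_i|\le-0.4\sqrt{gm}.$$
The density of $\zeta_1$ is at most $(2\pi)^{-1/2}<0.4$. Under $P'$ restricted to regular pairs, $\Lambda$ therefore has density at most $1/\sqrt{gm}$. By (V.3),
$$P(\Lambda\le\theta,\text{ regular},\ p_i(r)<2\varepsilon)\le\frac{2\varepsilon e^\theta}{\sqrt{gm}}=8e^{\theta-\theta_*}.\tag{V.7}$$

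Adding (V.4), (V.6) and (V.7) and integrating over $\theta$ bounds the left-hand side of (V.2) by $1+4\theta_*/m+8\le12$. $\square$

## APPENDIX VI: PROOF OF THEOREM 2

In this appendix we extract an unbiased link from an arbitrary controller for (6).

If $v$ is below any fixed absolute constant, then $\Delta(d,v)=O(1)$ and a stable, fully observed task with zero cost proves the claim. Assume therefore that $v$ is large.

*Step 1: the task.* Put
$$m=\min\left\{d,\left\lfloor\frac{v^2}{32K_0\log v}\right\rfloor\right\},\qquad g=\frac v{4m},\qquad s=\frac g{1-g}.$$
Then $v\le m\le v^2$, $g\le\frac14$ and $g^2m\ge K_0\log m$, so Lemma 4 applies.

In (6), set $\kappa=(1+\rho)/(m(1-\rho))$. Choose first $\rho$ and then $\rho_0$ so close to $1$ that
$$\frac{m+2}\kappa\le m^{-4},\qquad\frac{2sm(1-\rho_0)}{1-\rho}<m^{-4}.\tag{VI.1}$$
The plant has eigenvalues $\rho_0$, $0$ and $\rho$, so it is stable.

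The LTI controller $u_t=r_t+\eta_t$, with $\eta_t\sim\mathcal N(0,I_m)$, is admissible. Its cost is
$$c:=\frac m2\left(1+\kappa\frac{1-\rho}{1+\rho}\right)=\frac{m+1}2.$$
Its information rate gives
$$\mathcal I^*(c)\le\frac m2\log(1+s)\le gm=\frac v4.\tag{VI.2}$$

*Step 2: averaging over time.* Let $\pi$ have a memoryless actuator, $\mathcal J_\pi\le c$ and $\mathcal R_\pi<\infty$. For all large $T$, the average expected message length is at most $\mathcal R_\pi+1$ nats, and
$$\frac1T\sum_{t=1}^T\mathbb E\left[|u_t-r_t|^2+\kappa|f_{t+1}|^2\right]\le m+2.\tag{VI.3}$$

Draw three variables, independent of one another and of the process:

- a time $\tau$, uniform on $\{1,\dots,T\}$;
- a lag $k\ge0$, with $\Pr(k=j)=(1-\rho)\rho^j$;
- a vector $\tilde r\sim\mathcal N(0,sI_m)$.

Put $r=r_\tau+\rho_0^{\tau-1}\tilde r$, whose law is exactly $\mathcal N(0,sI_m)$. Put $\sigma=\tau-k$ and $z=z_\sigma$. For $\sigma\le0$, take $u_\sigma=r_\sigma=0$ and let $z$ be a new symbol of length $0$.

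Each time $1\le t\le T$ has $\Pr(\sigma=t)\le1/T$. Hence $z$ has expected length at most $\mathcal R_\pi+1$, and $\|u_\sigma-r_\sigma\|^2\le m+2$. Moreover,
$$\lim_{T\to\infty}\|r_\sigma-r\|^2=2sm\,\mathbb E[1-\rho_0^k]\le\frac{2sm(1-\rho_0)}{1-\rho}.$$
By (VI.1), we can fix a large $T$ for which also $\|r_\sigma-r\|\le m^{-2}$.

Averaging $u_\sigma-r_\sigma$ over $k$ alone gives exactly $f_{\tau+1}$. By (VI.1) and (VI.3), $\|f_{\tau+1}\|\le m^{-2}$. Consequently,
$$\big\|\mathbb E[u_\sigma|r]-r\big\|\le2m^{-2},\qquad\|u_\sigma-r\|^2\le m+3.$$

Let $h_z$ be the mean output of the decoder on $z$. It is finite for every symbol that occurs with positive probability. The decoder is time-invariant, and its randomness is independent of the message and of the reference process. Thus $\mathbb E[u_\sigma|z,r]=h_z$. With $b(r)=r-\mathbb E[h_z|r]$, Jensen's inequality gives
$$\|b(r)\|\le2m^{-2},\qquad\mathbb E|h_z-r|^2\le m+3.$$

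*Step 3: removing the bias.* Define a link with input $r$ as follows. With probability $1-1/m$, draw $z$ from its conditional law given $r$. With probability $1/m$, round each coordinate of $r+(m-1)b(r)$ at random to an adjacent integer, preserving its mean, and output the resulting lattice point. The conditional mean of the output is
$$\left(1-\tfrac1m\right)(r-b(r))+\tfrac1m\big(r+(m-1)b(r)\big)=r.$$
The second branch adds at most $m\|b(r)\|^2+\frac14\le1$ to the mean square error, which is therefore at most $m+4$.

Give a lattice point $h$ the length $|h|^2+m$. These lengths satisfy Kraft's inequality, since $\sum_{j\in\mathbb Z}e^{-j^2}<e$. Their mean in the second branch is $O(m)$, so they contribute $O(1)$ overall. Adding $\log3$ to all lengths combines the original strings, the new symbol and the lattice points into one link. Its mean length is at most $\mathcal R_\pi+O(1)$.

Lemma 4 now gives
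$$\mathcal R_\pi\ge\frac m2\log(1+s)+\log m+\frac12\log\frac v4-\log\log m-O(1).$$
By the choice of $m$,
$$\log m\ge\log\min\{d,v^2\}-\log\log v-O(1),\qquad\log\log m\le\log\log v+\log2.$$
Together with (VI.2), this proves the theorem. $\square$
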